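\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{A Sharp Flocking Criterion for a Leader-Follower Cucker-Smale System with Sublinearly Growing Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much followers can remember of one another and still follow their leaders. In the delayed Cucker-Smale model of \cite{C}, we keep the leaders' memory window bounded and their mutual interaction non-integrable, and we let the followers' window $\tau_2(t)$ grow. The followers then acquire an effective inertia $I(t)=1+\int_0^{\tau_2(t)}sG(s)\phi(s)\,ds$, where $G$ is the memory kernel and $\phi$ is the follower-follower communication function. Under monotonicity assumptions on the kernels and the window, and a sublinear growth condition on $\tau_2$, we prove that flocking is unconditional if and only if $\int_0^\infty\rho/I=\infty$, where $\rho$ is the leader-follower communication function. The growth condition allows $\tau_2(t)=(1+t)^\theta$ for all $\theta<1$ when $\phi$ is a non-integrable power law. In particular, strengthening the communication among followers can destroy flocking. The same criterion holds for the hybrid and the fully kinetic models. For followers that never forget, we find the sharp threshold for power-law kernels and initial velocities in an open half-space.
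\end{abstract}

\noindent\textbf{Keywords:} Cucker-Smale model; leadership; unbounded distributed delay; heavy-tailed memory; kinetic equations.

\section{Introduction}

In the Cucker-Smale model \cite{CS}, each agent steers towards the velocities of the others, with a weight that decreases with distance. If the weight has a non-integrable tail, every initial state leads to a flock \cite{HL}. This criterion is very robust under communication delays, in which an agent compares its present velocity with past velocities of the others. Rodriguez Cartabia \cite{RC} proved it for every constant delay, and Continelli \cite{Co1} for bounded time-dependent delays. Delays distributed over a bounded window have been treated with normalized weights \cite{CP}, hierarchical leadership \cite{PRV}, and communication failures \cite{Co2}. The recent work \cite{CCP} allows rooted digraphs and deteriorating communication, again with bounded delays.

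Less is known about unbounded memory. Linear consensus problems with unbounded delays were studied in \cite{LLC}. Haskovec and Markou \cite{HM} and Pignotti and Wang \cite{PW} proved flocking with infinite memory of reaction type, where both velocities are read at the same past time. In \cite{PW}, the memory kernel decays exponentially and the memory term does not depend on the positions. These results do not cover a heavy-tailed communication memory over an unbounded window.

Our starting point is the two-population model of Cicolani \cite{C}, which has three communication functions and two memory windows. There are $m\ge2$ leaders $(y_i,w_i)$ and $N\ge2$ followers $(x_i,v_i)$ in $\RR^d\times\RR^d$. For $t>0$ they satisfy $\dot y_i=w_i$, $\dot x_i=v_i$, and
\begin{align}
\dot w_i(t)={}&\frac1m\sum_{j=1}^m\int_0^{\tau_1(t)}G(s)\psi(|y_i(t)-y_j(t-s)|)\,(w_j(t-s)-w_i(t))\,ds,\label{leaders}\\
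\dot v_i(t)={}&\frac1N\sum_{j=1}^N\int_0^{\tau_2(t)}G(s)\phi(|x_i(t)-x_j(t-s)|)\,(v_j(t-s)-v_i(t))\,ds\notag\\
&+\frac1m\sum_{j=1}^m\int_0^{\tau_1(t)}G(s)\rho(|x_i(t)-y_j(t-s)|)\,(w_j(t-s)-v_i(t))\,ds.\label{followers}
\end{align}
Unconditional flocking is proved in \cite{C} when both windows are bounded and, in the monotone case, $\int_0^\infty\min\{\psi,\phi,\rho\}=\infty$. The contraction in that proof comes entirely from the leaders. The contribution of the window $\tau_2$ has a favourable sign and is discarded. This suggests our question: \emph{how much can the followers remember of one another and still follow the leaders?}

We choose the unit of time so that $\tau_1\le1$, and we prescribe continuous histories $y_i^0,w_i^0,x_i^0,v_i^0$ on $[-1,0]$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The functions $\psi,\phi,\rho:[0,\infty)\to(0,\infty)$ are nonincreasing and Lipschitz, and $\int_0^\infty\psi=\infty$.
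\item[(A2)] The kernel $G:[0,\infty)\to[0,\infty)$ satisfies $0<\int_0^\infty G\le1$, and $(1+s)^{1+\alpha}G(s)$ is nonincreasing for some $\alpha\in(0,1)$.
\item[(A3)] The windows are continuous, with $0<\tau^*\le\tau_1\le1$ and $0<\tau_2(0)\le1$. The function $\tau_2$ is nondecreasing, and $\tau_2(t)/(1+t)$ is nonincreasing.
\end{itemize}
Writing $1+t-\tau_2(t)=(1+t)(1-\tau_2(t)/(1+t))$, we see that $t-\tau_2(t)$ is nondecreasing and at least $-1$. The windows are bounded on bounded time intervals, so the classical theory \cite{Hale} gives a unique global solution.

\begin{defn}
Let $d_X(t)$ and $d_V(t)$ be the diameters of the sets of all $m+N$ positions and all $m+N$ velocities at time $t$. A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$. Flocking is \emph{unconditional} if every solution flocks.
\end{defn}

The answer is expressed through the \emph{effective inertia}
\begin{equation}\label{inertia}
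I(t):=1+\int_0^{\tau_2(t)}sG(s)\phi(s)\,ds .
\end{equation}
For the main theorem we also need a growth condition. Set
\[
\Phi(r):=\int_0^r\phi,\qquad \Lambda(r):=\sup_{0<\sigma\le r}\frac{\Phi(\sigma)}{\sigma\phi(\sigma)}\ge1 .
\]
\begin{itemize}
\item[(A4)] For every $M\ge1$, we have $\tau_2(t)\Lambda(M\tau_2(t))=o(t/\log t)$ as $t\to\infty$.
\end{itemize}
This holds for every $\phi$ if $\tau_2$ is bounded. For $\phi(r)=(1+r)^{-\beta}$ with $\beta<1$, it just says that $\tau_2(t)=o(t/\log t)$.

\begin{thm}[Sharp criterion]\label{main}
Assume \textup{(A1)--(A4)}. Flocking is unconditional for \eqref{leaders}--\eqref{followers} if and only if
\begin{equation}\label{crit}
\int_0^\infty\frac{\rho(t)}{I(t)}\,dt=\infty .
\end{equation}
In that case every solution satisfies
\begin{equation}\label{est}
d_X(t)\le d^*,\qquad d_V(t)\le Ce^{-\gamma t/\tau_2(t)},\qquad t\ge0 .
\end{equation}
The positive constants $d^*,C,\gamma$ depend on the kernels, the windows, the leaders' histories, and a bound for the followers' histories, but not on $N$.
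\end{thm}

By (A4), the decay in \eqref{est} is faster than any power of $t$. When \eqref{crit} fails, even velocity alignment fails, and this does not require (A4).

\begin{thm}[Escape]\label{escape}
Assume \textup{(A1)--(A3)} and $\int_0^\infty\rho/I<\infty$. There is $D>0$, depending on $N$, with the following property. Suppose that all initial speeds are at most $1$, that each $x_i^0$ is $1$-Lipschitz, and that for some unit vector $e$,
\[
\langle y_j^0(s),e\rangle\le0,\quad \langle w_j^0(s),e\rangle\le\tfrac14,\quad
\langle x_i^0(0),e\rangle\ge D,\quad \langle v_i^0(s),e\rangle>\tfrac34
\]
for all $i,j$ and $s\in[-1,0]$. Then $d_V(t)\ge1/4$ and $d_X(t)\ge t/4$ for all $t\ge0$.
\end{thm}

The criterion is explicit for the power laws
\begin{equation}\label{power}
G(s)=\frac{\beta_G}{(1+s)^{1+\beta_G}},\quad \phi(r)=\frac1{(1+r)^{\beta_\phi}},\quad \rho(r)=\frac1{(1+r)^{\beta_\rho}},\quad \tau_2(t)=(1+t)^\theta,
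\end{equation}
where $\beta_G>0$, $\beta_\phi,\beta_\rho\ge0$ and $0\le\theta\le1$.

\begin{cor}\label{cor}
Assume \textup{(A1)--(A3)} and \eqref{power}, with $\theta\max\{1,\beta_\phi\}<1$. Then flocking is unconditional if and only if
\begin{equation}\label{diagram}
\beta_\rho+\theta\,(1-\beta_G-\beta_\phi)_+\le1 .
\end{equation}
\end{cor}

For example, let $\beta_G=1/4$, $\beta_\rho=3/4$, $\theta=1/2$ and $0\le\beta_\phi\le1$. Flocking is unconditional for $\beta_\phi\ge1/4$, and it is lost for $\beta_\phi<1/4$. Thus a long-range interaction among the followers, which is one of the hypotheses of \cite{C}, becomes an obstacle when their memory grows.

\begin{rem}
If $I$ is bounded, then \eqref{crit} is the classical condition $\int_0^\infty\rho=\infty$. The same is true if $\phi\le C\rho$, since then $s\phi(s)\le C\int_0^s\rho$ and $I(t)\le C'(1+\int_0^t\rho)$. The phenomenon is therefore invisible when a single communication function is used.

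On the other hand, the theorem of \cite{C} does not extend to any unbounded window satisfying (A3), however slowly it grows. Take $\psi=\phi=1$ and $G(s)=(1+s)^{-2}$, so that $I(t)\to\infty$. For $k\ge1$, choose $T_k\ge2^k$ with $\int_0^\infty T_k^{-1}e^{-r/T_k}I(r)^{-1}dr\le2^{-k}$. Then $\rho(r)=\sum_kT_k^{-1}e^{-r/T_k}$ satisfies (A1) and $\int\min\{\psi,\phi,\rho\}=\infty$, but Theorem \ref{escape} applies.
\end{rem}

The heuristic behind \eqref{inertia} is simple. For a tight group moving at unit speed with slowly varying velocity, $v(t-s)-v(t)\approx-s\dot v(t)$, so the first term in \eqref{followers} is about $-(I(t)-1)\dot v(t)$. An analogous factor involving the mean delay is familiar in linear consensus problems \cite{At}. The difficulty is that \eqref{followers} is not Galilean invariant. Followers that move slowly or in loops stay near their own trail, and the decay of $\phi$ then does not reduce their inertia. We show that slow motion costs only a factor $(\text{speed})^{\alpha-1}$, which is integrable at zero, and that the drag produced by loops is outweighed by the dissipation they create. The second fact rests on an inequality for curves, Lemma \ref{trail}, proved with a radial multiplier in the spirit of Morawetz \cite{Mo}.

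The endpoint $\theta=1$ describes followers that never forget. It is not covered by (A4), but the threshold \eqref{diagram} persists for groups with a common direction of travel. Call the initial data \emph{migrating} if all the velocities $w_j^0(s),v_i^0(s)$ lie in one open half-space $\{\langle v,e\rangle>0\}$.

\begin{thm}[Perfect recall]\label{recall}
Assume \textup{(A1)--(A3)} and \eqref{power}, with $\theta=1$. All solutions with migrating data flock if and only if $\beta_\rho\le\min\{1,\beta_G+\beta_\phi\}$. If $\beta_\rho\le\min\{1,\beta_G\}$, all solutions flock.
\end{thm}

Finally, we consider the two mean-field regimes of \cite{C}. For a curve $\mu$ of probability measures on $\RR^{2d}$, a communication function $K$ and a window $\tau$, put
\[
\mathcal F_{K,\tau}[\mu](t,x,v):=\int_0^{\tau(t)}G(s)\int_{\RR^{2d}}K(|x-\bar x|)(\bar v-v)\,\mu_{t-s}(d\bar x,d\bar v)\,ds .
\]
The followers' distribution solves
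\begin{equation}\label{kin}
\partial_tf_t+v\cdot\nabla_xf_t+\nabla_v\cdot\bigl((\mathcal F_{\phi,\tau_2}[f]+\mathcal F_{\rho,\tau_1}[g])f_t\bigr)=0,
\end{equation}
and the leaders' distribution $g$ is given in one of two ways.

\smallskip
\noindent\emph{Case (i): hybrid model.} The measure $g_t$ is the empirical measure of a solution of \eqref{leaders}.

\smallskip
\noindent\emph{Case (ii): fully kinetic model.} It solves $\partial_tg_t+w\cdot\nabla_yg_t+\nabla_w\cdot(\mathcal F_{\psi,\tau_1}[g]g_t)=0$.

\smallskip
\noindent The measure-valued histories on $[-1,0]$ are continuous in the $1$-Wasserstein distance and have uniformly compact support. Here $d_X$ and $d_V$ are the position and velocity diameters of $\operatorname{supp}f_t\cup\operatorname{supp}g_t$.

\begin{thm}[Mean-field models]\label{kinetic}
Assume \textup{(A1)--(A4)}. In each of Cases \textup{(i)} and \textup{(ii)}, flocking is unconditional if and only if \eqref{crit} holds. In that case every solution satisfies \eqref{est} for some positive constants.
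\end{thm}

Section \ref{sec2} proves the sufficiency of \eqref{crit}. Section \ref{sec3} proves its necessity and treats perfect recall. Section \ref{sec4} deals with the mean-field models.

\section{Unconditional flocking with growing memory}\label{sec2}

\subsection{Preliminaries}

We write $G_*:=\int_0^{\tau^*}G$, which is positive because $G$ is nonincreasing. The letters $c,C$ denote positive constants that may change from line to line. The first result is contained in \cite[Section 2]{C} and follows the method of \cite{RC,Co1}. We include a short proof that also applies to a continuum of leaders.

\begin{prop}[Preliminary estimates]\label{prelim}
\textup{(i)} All velocities remain in the convex hull of the initial velocities. For each integer $n\ge0$, the leaders' velocities at times $t\ge n-1$ remain in the convex hull $\mathcal K_n$ of their values on $[n-1,n]$.

\textup{(ii)} There are $V\in\RR^d$ and $C,\gamma_0>0$, independent of the followers, such that
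\[
|w_j(t)-V|\le Ce^{-\gamma_0t},\qquad |y_j(t)-tV|\le C,\qquad t\ge-1 .
\]
\end{prop}

\begin{proof}
(i) Suppose that $\langle\cdot,e\rangle\le u_+$ on all initial velocities, and let $\eta>0$. At a first time at which some projection reaches $u_++\eta(1+t)$, its derivative is at least $\eta$. By the equations this derivative is nonpositive, so there is no such time. Let $\eta\to0$ and vary $e$. The same argument applies to the leaders alone, starting at time $n$.

(ii) Let $D_n:=\operatorname{diam}\mathcal K_n$. For $t\le2k+2$, all distances in \eqref{leaders} are at most $r_k:=C+2\sum_{l\le k}D_{2l}$. Fix a unit vector $e$, set $u_j:=\langle w_j,e\rangle$, and let $[u_-,u_+]$ be the projection of $\mathcal K_{2k}$. On $[2k,2k+2]$,
\[
\frac d{dt}(u_+-u_i)\ge-\psi(0)(u_+-u_i)+\frac{\psi(r_k)}m\sum_{j}\int_0^{\tau^*}G(s)(u_+-u_j(t-s))\,ds .
\]
The analogous inequality holds for $u_{i'}-u_-$, and the two source terms add up to $G_*\psi(r_k)(u_+-u_-)$. We apply Gr\"onwall's lemma, keeping the sources only on $[2k,2k+1]$. For $t,t'\in[2k+1,2k+2]$ this gives
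\[
(u_+-u_i(t))+(u_{i'}(t')-u_-)\ge c\,\psi(r_k)(u_+-u_-),\qquad c=G_*e^{-2\psi(0)} .
\]
Hence $D_{2k+2}\le(1-c\psi(r_k))D_{2k}$, and
\[
\int_{r_k}^{r_{k+1}}\psi\le2D_{2k+2}\,\psi(r_k)\le\frac2c(D_{2k}-D_{2k+2}).
\]
Since $\int_0^\infty\psi=\infty$, the sequence $r_k$ is bounded. So the nested compact sets $\mathcal K_n$ shrink geometrically to a point $V$, and both estimates follow.
\end{proof}

Fix $R\ge1$ strictly larger than all initial speeds, and hence than all later speeds. We write \eqref{followers} as
\[
\dot v_i=F_i(t)+k_i(t)\,(W_i(t)-v_i).
\]
Here $F_i$ is the follower-follower term, $k_i>0$ is the total weight of the leader term, and $W_i(t)$ is an average of leader velocities over $[t-1,t]$. Set
\[
\Delta(t):=\max_{i,j}\max_{0\le s\le1}|x_i(t)-y_j(t-s)|.
\]
Then Proposition \ref{prelim} gives
\begin{equation}\label{basic}
|W_i(t)-V|\le Ce^{-\gamma_0t},\qquad k_i(t)\ge G_*\rho(\Delta(t)),\qquad \Delta(t)\le C_0+\int_0^t\max_j|v_j-V| .
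\end{equation}

We shall use a first-contact argument, of the kind that underlies Halanay's inequality \cite{Hal}; see \cite{Has} for the use of such inequalities in flocking.

\begin{lem}[First contact]\label{contact}
Let $h:\RR^d\to\RR$ be convex, and let $B$ be continuous and piecewise $C^1$ on $[S_0,\infty)$, with $S_0\ge-1$. Suppose that $\max_jh(v_j)<B$ on $[S_0,S_1]$, where $S_1\ge\max\{S_0,0\}$. If this inequality does not hold on all of $[S_0,\infty)$, there are $t>S_1$ and $i$ such that $h(v_i(t))=B(t)$ and $\max_jh(v_j)\le B$ on $[S_0,t]$. For every subgradient $\xi$ of $h$ at $p:=v_i(t)$,
\begin{equation}\label{touch}
k_i(t)\bigl(B(t)-h(W_i(t))\bigr)\le-B'(t^-)+\langle\xi,F_i(t)\rangle .
\end{equation}
If also $t-\tau_2(t)\ge S_0$, then, with $z_j(s):=x_i(t)-x_j(t-s)$,
\begin{equation}\label{crude}
\langle\xi,F_i(t)\rangle\le\frac1N\sum_j\int_0^{\tau_2(t)}G(s)\phi(|z_j(s)|)\bigl(B(t-s)-B(t)\bigr)\,ds .
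\end{equation}
\end{lem}

\begin{proof}
Let $t$ be the first time of equality. For $0\le s\le t-S_0$ and all $j$,
\[
\langle\xi,v_j(t-s)-p\rangle\le h(v_j(t-s))-h(p)\le B(t-s)-B(t).
\]
This gives \eqref{crude}. Taking $j=i$, dividing by $s$ and letting $s\downarrow0$ gives $B'(t^-)\le\langle\xi,\dot v_i(t)\rangle$. Since $\langle\xi,W_i-p\rangle\le h(W_i)-B(t)$, we obtain \eqref{touch}.
\end{proof}

\subsection{The drag exerted by a trail}

A curve that passes near a point many times can accumulate much more weight there than a straight line. The next lemma bounds the excess by the deviation of the curve from any prescribed direction, measured with the same weight.

\begin{lem}[Trail inequality]\label{trail}
Let $z\in C^1([0,\tau];\RR^d)$ with $|z'|\le R$. Let $e$ be a unit vector, and let $\omega:[0,\tau]\to[0,\infty)$ be nonincreasing.
\begin{enumerate}
\item[\textup{(i)}] If $\langle z',e\rangle\ge c_0$ for some $c_0\in(0,1]$, then
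\[
\int_0^\tau\omega\,\phi(|z|)\,ds\le\frac2{c_0}\int_0^\tau\omega(s)\phi(s)\,ds.
\]
\item[\textup{(ii)}] Without this assumption, for every $\varepsilon\in(0,1]$,
\[
\int_0^\tau\omega\,\phi(|z|)\min\{|z'|,\varepsilon\}\,ds\le2\varepsilon\int_0^\tau\omega(s)\phi(\varepsilon s)\,ds+\Lambda(2R\tau)\int_0^\tau\omega\,\phi(|z|)\bigl(|z'|-\langle z',e\rangle\bigr)\,ds .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Both inequalities are linear in $\omega$. By the layer-cake formula, it suffices to treat $\omega=\mathbf 1_{[0,\sigma]}$ with $0<\sigma\le\tau$.

(i) The function $\langle z,e\rangle$ increases at rate at least $c_0$. So there is $s_0\in[0,\sigma]$ with $|z(s)|\ge c_0|s-s_0|$ on $[0,\sigma]$, and
\[
\int_0^\sigma\phi(|z|)\,ds\le2\int_0^\sigma\phi(c_0s)\,ds\le\frac2{c_0}\Phi(\sigma).
\]

(ii) We have $\varepsilon\int_0^\sigma\phi(\varepsilon s)\,ds=\Phi(\varepsilon\sigma)$. If $|z|\ge\varepsilon\sigma$ on $[0,\sigma]$, the left-hand side is at most $\varepsilon\sigma\phi(\varepsilon\sigma)\le\Phi(\varepsilon\sigma)$, and we are done. Otherwise $|z|\le\varepsilon\sigma+R\sigma\le2R\tau$ on $[0,\sigma]$. Define
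\[
\chi(r):=(\phi(r)-\phi(\varepsilon\sigma))_+,\qquad \bar\chi(r):=\frac1r\int_0^r\chi,\qquad P(z):=\bar\chi(|z|)\,z,
\]
with $\bar\chi(0):=\chi(0)$. Then $\chi\le\bar\chi$, and
\[
|P|\le\int_0^\infty\chi=\Phi(\varepsilon\sigma)-\varepsilon\sigma\phi(\varepsilon\sigma).
\]
The map $P$ is $C^1$. Its Jacobian $A=A(z)$ is symmetric, with eigenvalue $\chi(|z|)$ in the radial direction and $\bar\chi(|z|)$ in the orthogonal directions; at the origin it equals $\chi(0)\mathrm{Id}$. For a unit vector $u$,
\[
2\langle Au,e\rangle=\langle Ae,e\rangle+\langle Au,u\rangle-\langle A(e-u),e-u\rangle\ge2\chi-2\bar\chi\,(1-\langle u,e\rangle).
\]
By homogeneity,
\[
\chi(|z|)\,|z'|\le\frac d{ds}\langle P(z),e\rangle+\bar\chi(|z|)\bigl(|z'|-\langle z',e\rangle\bigr).
\]
Along the curve, $\bar\chi(|z|)\le\Lambda(2R\tau)\phi(|z|)$, because $\chi\le\phi$. Moreover,
\[
\phi(|z|)\min\{|z'|,\varepsilon\}\le\varepsilon\phi(\varepsilon\sigma)+\chi(|z|)\,|z'| .
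\]
Integrating over $[0,\sigma]$ proves the claim, since $\varepsilon\sigma\phi(\varepsilon\sigma)+2\sup|P|\le2\Phi(\varepsilon\sigma)$.
\end{proof}

For the rest of this section, $\omega(s):=(1+s)G(s)$, which is nonincreasing by (A2). The inertia at speed $\varepsilon$ is measured by
\[
J_\varepsilon(t):=1+\int_0^{\tau_2(t)}\omega(s)\phi(\varepsilon s)\,ds .
\]

\begin{lem}\label{scaling}
If $0<\varepsilon\le1$ and $0\le\varepsilon t\le r$, then $J_\varepsilon(t)\le C\varepsilon^{\alpha-1}I(r)$, where $C$ depends only on $\alpha$, $G(0)$ and $\phi(0)$.
\end{lem}

\begin{proof}
First, $\varepsilon\tau_2(t)\le\tau_2(r)$. This is clear if $t\le r$. If $t>r$, it follows from $\tau_2(t)\le\tau_2(r)\frac{1+t}{1+r}$ and $\varepsilon(1+t)\le1+r$. Next, $(1+s)^\alpha\omega(s)$ is nonincreasing, so
\[
\omega(u/\varepsilon)\le\Bigl(\frac{1+u}{1+u/\varepsilon}\Bigr)^\alpha\omega(u)\le\varepsilon^\alpha(1+1/u)^\alpha\omega(u).
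\]
The substitution $u=\varepsilon s$ now yields
\[
J_\varepsilon(t)\le1+\varepsilon^{\alpha-1}\int_0^{\tau_2(r)}(1+1/u)^\alpha\omega(u)\phi(u)\,du .
\]
The integrand is integrable on $(0,1)$ because $\alpha<1$. For $u\ge1$ it is at most $4uG(u)\phi(u)$.
\end{proof}

\subsection{The flocking estimate}

Assume (A4), and set
\[
q:=\rho/I,\qquad \ell(t):=(1+\tau_2(t))\,\Lambda(2R\tau_2(t)).
\]
Thus $q$ is nonincreasing, $\ell$ is nondecreasing, and $\ell(t)=o(t/\log t)$. We use three choices of the convex function $h$.
\begin{itemize}
\item[(a)] If $V=0$, we take $h(v)=|v|/(3R)$.
\item[(b)] If $V\ne0$, we take $h(v)=(|v|-2\langle v,\hat V\rangle)/(3R)$, where $\hat V=V/|V|$.
\item[(c)] If $V\neq0$ and we know that $\langle v_j(t),\hat V\rangle\ge c_0\in(0,1]$ for all $j$ and all large $t$, we take $h(v)=|v-V|/(3R)$.
\end{itemize}
In all three cases $h(v_j(t))<1$ for all $j$ and $t$. Choice (b) will serve to establish the hypothesis of (c).

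\begin{lem}[Contraction]\label{descent}
In each of the cases \textup{(a)--(c)}, there are $T_0\ge1$ and $c_*>0$ with the following property. Let
\[
S\ge T_0,\qquad 18R\,\ell(4S)\le L\le S,\qquad 0<\varepsilon\le1,\qquad r\ge\max\Bigl\{4\varepsilon S,\ \sup_{[S,4S]}\Delta\Bigr\}.
\]
In cases \textup{(a)} and \textup{(c)}, assume also that $\varepsilon\ge S^{-2}$, and put $\kappa=\varepsilon$. In case \textup{(b)}, put $\kappa=1$. If $\max_jh(v_j)<\varepsilon$ on $[S,\infty)$, then $\max_jh(v_j)<\varepsilon-\delta$ on $[S+L,\infty)$, where
\[
\delta:=\min\bigl\{\tfrac34\varepsilon,\ c_*L\kappa\,\varepsilon^{1-\alpha}q(r)\bigr\}.
\]
\end{lem}

\begin{proof}
Let $B$ equal $\varepsilon$ on $[S,S+L/2]$, equal $\varepsilon-\delta$ on $[S+L,\infty)$, and be affine in between. Then $B\ge\varepsilon/4$, and its Lipschitz constant is $\nu:=2\delta/L\le3\varepsilon/(2L)$. Suppose that there is a first contact $(t,i)$, necessarily with $t>S+L/2$, and use the notation of Lemma \ref{contact}. Since $t-\tau_2(t)$ is nondecreasing and $\tau_2(4S)\le L/2$, we have $t-\tau_2(t)\ge S$.

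\medskip
\noindent\emph{\textbf{Step 1.} The leader term.} Take $T_0$ large. By \eqref{basic}, $h(W_i(t))\le S^{-2}/8\le\varepsilon/8$ in cases (a) and (c). In case (b), $h(V)=-|V|/(3R)$, so $h(W_i(t))\le-|V|/(6R)$. In every case,
\begin{equation}\label{gap}
B(t)-h(W_i(t))\ge c\kappa .
\end{equation}
If $t>4S$, then $t-\tau_2(t)\ge4S-\tau_2(4S)\ge S+L$, so $B$ is constant on the memory window. By \eqref{crude}, the right-hand side of \eqref{touch} is then nonpositive, contradicting \eqref{gap}. Hence $t\le4S$, and $k_i(t)\ge G_*\rho(r)$.

\medskip
\noindent\emph{\textbf{Step 2.} The memory term.} We claim that
\begin{equation}\label{drag}
\langle\xi,F_i(t)\rangle\le C\nu J_\varepsilon(t).
\end{equation}
Note that $z_j'(s)=v_j(t-s)$. In case (c), we take $T_0$ so large that $\langle v_j,\hat V\rangle\ge c_0$ on $[T_0,\infty)$. Then \eqref{crude} and Lemma \ref{trail}(i) give
\[
\langle\xi,F_i(t)\rangle\le\frac2{c_0}\nu J_1(t)\le\frac2{c_0}\nu J_\varepsilon(t).
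\]

In cases (a) and (b), $h(v)\le|v|$ for all $v$. Since $h(p)\ge\varepsilon/4$, we have $p\ne0$. With $e:=p/|p|$ and $\xi=\nabla h(p)$, direct computation gives
\[
\langle\xi,v-p\rangle=h(v)-h(p)-\frac{|v|-\langle v,e\rangle}{3R}.
\]
Let $v=z_j'(s)$, so that $h(v)-h(p)\le\nu s$. If $h(v)>h(p)$, then $|v|>\varepsilon/4$. Therefore, in all cases,
\[
h(v)-h(p)\le\frac{4\nu s}\varepsilon\min\{|v|,\varepsilon\}.
\]
We multiply by $G(s)\phi(|z_j|)$, integrate, and apply Lemma \ref{trail}(ii). Since $sG\le\omega\le(1+\tau_2(t))G$ on the window,
\[
\langle\xi,F_i(t)\rangle\le8\nu J_\varepsilon(t)+\Bigl(\frac{4\nu\ell(t)}\varepsilon-\frac1{3R}\Bigr)\frac1N\sum_j\int_0^{\tau_2(t)}G\,\phi(|z_j|)\bigl(|z_j'|-\langle z_j',e\rangle\bigr)\,ds .
\]
The integrals are nonnegative, and $4\nu\ell(t)/\varepsilon\le6\ell(4S)/L\le1/(3R)$. This proves \eqref{drag}.

\medskip
\noindent\emph{\textbf{Step 3.} Conclusion.} Since $\varepsilon t\le r$, Lemma \ref{scaling} applies. Together with \eqref{touch}, \eqref{gap} and \eqref{drag}, it gives
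\[
c\kappa\rho(r)\le C\nu J_\varepsilon(t)\le C\nu\varepsilon^{\alpha-1}I(r)\le Cc_*\kappa\rho(r).
\]
The constants $c,C$ do not depend on $c_*,S,L,\varepsilon,r$. For small $c_*$ this is a contradiction.
\end{proof}

Call an application of Lemma \ref{descent} \emph{fast} if $\delta=3\varepsilon/4$, and \emph{slow} otherwise. A fast step divides $\varepsilon$ by $4$. By concavity, a slow step satisfies
\begin{equation}\label{slow}
\varepsilon^\alpha-(\varepsilon-\delta)^\alpha\ge\alpha\varepsilon^{\alpha-1}\delta=\alpha c_*L\kappa\,q(r).
\end{equation}
We now show that moving leaders pull the followers through the state of rest, where the inertia is largest.

\begin{lem}\label{cross}
Assume \eqref{crit} and $V\ne0$. There is $c_0\in(0,1]$ such that $\langle v_j(t),\hat V\rangle\ge c_0$ for all $j$ and all large $t$.
\end{lem}

\begin{proof}
We use case (b). By \eqref{basic}, there is $M\ge1$ with $\Delta(t)\le Mt$ for $t\ge1$. Put $r_n:=M2^{n+3}$ and $Q_n:=2^nq(r_n)$. Since $q$ is nonincreasing, \eqref{crit} gives $\sum_nQ_n=\infty$.

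\medskip
\noindent\emph{\textbf{Step 1.} Approaching the level $h=0$.} Divide $[2^n,2^{n+1}]$ into $3n$ intervals of length $L_n=2^n/(3n)$. By (A4), there is $n_0\ge1$ with $2^{n_0}\ge T_0$ and $L_n\ge18R\,\ell(2^{n+3})$ for $n\ge n_0$. Starting from $\varepsilon=1$ at time $2^{n_0}$, apply Lemma \ref{descent} on all these intervals in succession, with $r=r_n$ in the $n$-th block.

Let $\sigma_n$ be the proportion of slow steps in that block. Summing \eqref{slow} gives $\alpha c_*\sum_n\sigma_nQ_n\le1$. So the sum of $Q_n$ over the indices with $\sigma_n>1/2$ is finite, and so is the sum over those with $Q_n<2^{-n}$. Hence there are arbitrarily large $n$ with $\sigma_n\le1/2$ and $Q_n\ge2^{-n}$. For such $n$, the block contains at least $3n/2$ fast steps, and therefore
\begin{equation}\label{good}
\max_jh(v_j)<8^{-n}\ \text{ on }[2^{n+1},\infty),\qquad \rho(r_n)\ge q(r_n)\ge4^{-n}.
\end{equation}

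\noindent\emph{\textbf{Step 2.} Crossing it.} Take such an $n$, large, and put $S=2^{n+1}$, so that $\tau_2(4S)\le S/2$. Let $B$ equal $8^{-n}$ on $[S,3S/2]$, equal $-8^{-n}$ on $[2S,\infty)$, and be affine in between. Its Lipschitz constant is $\nu=2\cdot16^{-n}$. At a first contact we would have $t>3S/2$, $t-\tau_2(t)\ge S$, and $B(t)-h(W_i(t))\ge|V|/(12R)$.

As in the preceding proof, $t>4S$ is impossible because $B$ is then constant on the window. For $t\le4S$, we use \eqref{touch}, \eqref{crude} with $\phi\le\phi(0)$, and \eqref{good}, and we find
\[
G_*4^{-n}\frac{|V|}{12R}\le\nu\bigl(1+\phi(0)\tau_2(4S)\bigr)\le C8^{-n}.
\]
This is false for large $n$. Thus $h(v_j(t))<-8^{-n}$ for $t\ge2S$, which implies $\langle v_j(t),\hat V\rangle\ge8^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume \eqref{crit}. By Lemma \ref{cross}, either case (a) or case (c) applies. In both, $h(v)=|v-V|/(3R)$.

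\medskip
\noindent\emph{\textbf{Step 1.} Bounded distances.} Choose $n_0\ge0$ with $2^{n_0}\ge T_0$ and $18R\,\ell(2^{n+2})\le2^n$ for $n\ge n_0$. Starting from $\varepsilon_{n_0}=1$, define
\begin{gather*}
a_n:=2^n\varepsilon_n,\qquad r_n:=C_0+3R\,2^{n_0}+9R\sum_{k=n_0}^na_k,\qquad u_n:=a_nq(r_n),\\
\varepsilon_{n+1}:=\varepsilon_n-\min\bigl\{\tfrac34\varepsilon_n,\ c_*\varepsilon_n^{1-\alpha}u_n\bigr\}.
\end{gather*}
We claim that $\max_jh(v_j)<\varepsilon_n$ on $[2^n,\infty)$. This holds for $n=n_0$. If it holds up to the index $n$, then \eqref{basic} gives $\Delta\le r_n$ on $[0,2^{n+2}]$. Also $r_n\ge4a_n$ and $\varepsilon_n\ge4^{-n}$. So Lemma \ref{descent}, with $S=L=2^n$, proves the claim for $n+1$.

By \eqref{slow}, the sum of $u_n$ over the slow steps is at most $1/(\alpha c_*)$. In a fast step $a_{n+1}=a_n/2$, and hence $u_{n+1}\le u_n/2$. In every step $a_{n+1}\le2a_n$ and $u_{n+1}\le2u_n$. Every partial sum $U$ of $\sum u_n$ therefore satisfies
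\[
U\le u_{n_0}+\frac U2+\frac2{\alpha c_*},
\]
so $\sum u_n<\infty$. On the other hand,
\[
\int_{r_n}^{r_{n+1}}q\le9R\,a_{n+1}q(r_n)\le18R\,u_n .
\]
By \eqref{crit}, the sequence $r_n$ is bounded. Thus $\Delta$ and $d_X\le2\Delta$ are bounded, and $k_i(t)\ge k_*>0$ for all $i$ and $t$.

\medskip
\noindent\emph{\textbf{Step 2.} The decay rate.} Let $\Theta(t):=\int_0^tds/\tau_2(s)$, so that $t/\tau_2(t)\le\Theta(t)\le t/\tau_2(0)$. Choose $T\ge1$ with $\tau_2(t)\le(1+t)/2$ for $t\ge T$. For such $t$, (A3) gives
\[
\Theta(t)-\Theta(t-\tau_2(t))\le\frac{\tau_2(t)}{\tau_2(t-\tau_2(t))}\le\frac{1+t}{1+t-\tau_2(t)}\le2 .
\]
Take $B=C_1e^{-\gamma\Theta}$ with $0<\gamma\le\gamma_0\tau_2(0)$. Choose $C_1$ so large that $B\ge1$ on $[0,T]$ and $h(W_i)\le B/2$ on $[0,\infty)$. At a first contact, \eqref{touch} and \eqref{crude} would give
\[
\frac{k_*}2\le\frac\gamma{\tau_2(0)}+\phi(0)(e^{2\gamma}-1).
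\]
This is false for small $\gamma$. Hence $|v_j(t)-V|\le3RC_1e^{-\gamma t/\tau_2(t)}$, and Proposition \ref{prelim}(ii) completes the proof of \eqref{est}.

The sequences constructed here and in Lemma \ref{cross} depend on the followers only through $R$ and $C_0$. So none of the constants depends on $N$.
\end{proof}

\section{Escape of the followers and perfect recall}\label{sec3}

\subsection{Necessity of the criterion}

\begin{proof}[Proof of Theorem \ref{escape}]
Since $I(t)\le1+\phi(0)(1+t)$, the convergence of $\int\rho/I$ forces $\rho(r)\to0$ as $r\to\infty$. For $t\ge-1$, define the positive nonincreasing function
\[
\nu(t):=\frac{2N\rho(D+t_+/4)}{I(t_+)} .
\]
For $t\ge0$ it is bounded by the integrable function $2N\rho(t/4)/I(t/4)$. By dominated convergence, we can fix $D$ so large that $\int_{-1}^\infty\nu\le1/4$.

We apply Lemma \ref{contact} with $S_0=-1$, $S_1=0$, and
\[
h(v)=-\langle v,e\rangle,\qquad B(t)=-\frac34+\int_{-1}^t\nu\ \in\ \Bigl[-\frac34,-\frac12\Bigr].
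\]
Suppose that there is a first contact $(t,i)$. Up to time $t$ we have $\langle v_j,e\rangle\ge1/2$, while $\langle w_j,e\rangle\le1/4$ by Proposition \ref{prelim}(i). Therefore $k_i(t)\le\rho(D+t/4)$. All speeds are at most $1$, so $h(W_i(t))-B(t)\le7/4$.

Next, $B(t-s)-B(t)\le-s\nu(t)$, so every term in \eqref{crude} is nonpositive. We keep only $j=i$ and use $|z_i(s)|\le s$. This gives $\langle\xi,F_i(t)\rangle\le-\nu(t)(I(t)-1)/N$. Now \eqref{touch} yields
\[
2\rho(D+t/4)=\frac{\nu(t)I(t)}N\le\nu(t)+\frac{\nu(t)(I(t)-1)}N\le\frac74\,\rho(D+t/4),
\]
which is absurd. Hence $\langle v_i-w_j,e\rangle\ge1/4$ at all times, and the theorem follows.
\end{proof}

The hypotheses of Theorem \ref{escape} are met by the migrating data
\begin{equation}\label{data}
y_j^0(s)=\frac s4e,\qquad w_j^0=\frac e4,\qquad x_i^0(s)=(D+s)e,\qquad v_i^0=e .
\end{equation}
This completes the proof of Theorem \ref{main}.

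\begin{proof}[Proof of Corollary \ref{cor}]
As $r\to\infty$, $\Lambda(r)$ is $O(1)$, $O(\log r)$ or $O(r^{\beta_\phi-1})$, according as $\beta_\phi<1$, $\beta_\phi=1$ or $\beta_\phi>1$. So (A4) holds. For large $t$, $I(t)$ is comparable to $t^{\theta(1-\beta_G-\beta_\phi)_+}$, except when $\theta>0$ and $\beta_G+\beta_\phi=1$, in which case it is comparable to $\log t$. In all cases \eqref{crit} is equivalent to \eqref{diagram}.
\end{proof}

\subsection{Followers that never forget}

\begin{proof}[Proof of Theorem \ref{recall}]
The computation of $I$ above is also valid for $\theta=1$. It shows that $\int\rho/I<\infty$ when $\beta_\rho>\min\{1,\beta_G+\beta_\phi\}$. Necessity then follows from Theorem \ref{escape} and \eqref{data}.

For sufficiency, put $a:=\min\{1,\beta_G\}$. For the first assertion put $\beta:=\min\{\beta_\phi,1-a\}$, and for the second put $\beta:=0$. With $b:=a+\beta$, we have in both cases $0\le\beta<b\le1$ and
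\[
G(s)\le C(1+s)^{-1-a},\qquad \phi(r)\le(1+r)^{-\beta},\qquad \rho(r)\ge(1+r)^{-b}.
\]
The conclusion of Lemma \ref{trail}(i), with $(1+r)^{-\beta}$ in place of $\phi$, holds along the followers' trajectories. For migrating data this follows from Proposition \ref{prelim}(i), and for $\beta=0$ it is trivial.

Let $h(v)=|v-V|/(3R)$, $E(t):=\max_jh(v_j(t))<1$, and $X(t):=1+\int_0^tE$. By \eqref{basic}, $k_i\ge cX^{-b}$. We use barriers $B$ that equal $1$ on $[-1,T]$ and are given for $t\ge T$ by $(\log T/\log t)^\lambda$ or by $(T/t)^\lambda$, with $\lambda>0$. If $T$ is large, depending on $\lambda$, then $h(W_i)\le B/2$ on $[T,\infty)$.

At a first contact $t>T$, split the integral in \eqref{crude} into three parts.
\begin{itemize}
\item For $s\le t/2$, use $B(t-s)-B(t)\le s\sup_{[t/2,t]}|B'|$ and Lemma \ref{trail}(i) with weight $(1+s)^{-a}$.
\item For $t/2\le s\le t$, use $G(s)\le Ct^{-1-a}$. Then apply Lemma \ref{trail}(i) to the curve $u\mapsto x_j(u)-x_i(t)$, where $u=t-s$, with the nonincreasing weight $B(u)-B(t)$.
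\item The range $t\le s\le t+1$ contributes at most $Ct^{-1-a}$.
\end{itemize}
Since $1+\int_0^t(1+s)^{-b}ds\le Ct^{1-b}\log t$, inequality \eqref{touch} gives
\begin{equation}\label{star}
\frac{B(t)}{X(t)^b}\le Ct^{1-b}\log t\,\sup_{[t/2,t]}|B'|+Ct^{-1-a}\Bigl(1+\int_0^tu^{-\beta}\bigl(B(u)-B(t)\bigr)\,du\Bigr),
\end{equation}
where $C$ does not depend on $\lambda$ or $T$. Whenever \eqref{star} fails for all $t>T$, we conclude that $E<B$.

\medskip
\noindent\emph{\textbf{Step 1.} Logarithmic decay.} Take the first barrier, with $T$ so large that $\eta:=\lambda/\log T\le(1-\beta)/2$. Then $B(u)\le(t/u)^\eta B(t)$ for $0<u\le t$. Consequently,
\[
\sup_{[t/2,t]}|B'|\le\frac{C\lambda B(t)}{t\log t},\qquad 1\le t^\eta B(t),\qquad \int_0^tu^{-\beta}\bigl(B(u)-B(t)\bigr)\,du\le C\eta\,t^{1-\beta}B(t).
\]
So \eqref{star} implies
\[
(t/X(t))^b\le C\bigl(\lambda+\eta+T^{-(1-\beta)/2}\bigr).
\]
Since $X(t)\le2t$, this is impossible for small $\lambda$ and large $T$. Hence $E\to0$ and $X(t)=o(t)$. The same inequality is now impossible for every fixed $\lambda$, provided $T$ is large. Taking $\lambda=2/b$, we obtain
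\begin{equation}\label{loggain}
(t/X(t))^b\ge c\log^2t\qquad\text{for large }t .
\end{equation}

\noindent\emph{\textbf{Step 2.} Integrable decay.} Take the second barrier. Let $0\le\lambda'\le\lambda$ with $\lambda'<1-\beta$. Then $B(u)\le(T/u)^{\lambda'}$ for all $u>0$, so the last bracket in \eqref{star} is at most
\[
CT^{\lambda'}t^{1-\beta-\lambda'}\le CB(t)\,t^{1-\beta+\lambda-\lambda'}.
\]
Also $\sup_{[t/2,t]}|B'|\le CB(t)/t$. Therefore \eqref{star} implies
\begin{equation}\label{boot}
(t/X(t))^b\le C\bigl(\log t+t^{\lambda-\lambda'}\bigr),
\end{equation}
where $C$ depends on $\lambda,\lambda'$ but not on $T$. For $\lambda=\lambda'<1-\beta$ and large $T$, this contradicts \eqref{loggain}. Thus
\[
\lambda_*:=\sup\{\lambda:E(t)=O(t^{-\lambda})\}\ge1-\beta>0.
\]
Suppose that $\lambda_*\le1$. For $0<\mu<\lambda_*$, the left-hand side of \eqref{boot} is at least $ct^{b\mu}$. Given $\lambda<1-\beta+b\lambda_*$, we can choose $\lambda'$ and $\mu$ with $\lambda-\lambda'<b\mu$, and then \eqref{boot} is impossible for large $T$. It follows that $\lambda_*\ge1-\beta+b\lambda_*$. This gives $(1-b)\lambda_*\ge1-\beta>1-b$, contradicting $\lambda_*\le1$.

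Hence $\lambda_*>1$. So $E$ is integrable and tends to zero, and flocking follows from \eqref{basic} and Proposition \ref{prelim}(ii).
\end{proof}

\section{Flocking in the mean-field regime}\label{sec4}

We use the following well-posedness result, \cite[Theorem 1.2]{C}. Suppose that the communication functions are positive, bounded and Lipschitz, that the windows are continuous with values in a compact subinterval of $(0,\bar\tau]$, and that $G\ge0$ with $\int_0^{\bar\tau}G\le1$. Take histories on $[-\bar\tau,0]$ that are Wasserstein-continuous and have uniformly compact support. Then both mean-field models have a unique solution with uniformly compact support on each bounded time interval. It is the push-forward of the data at time $0$ by the characteristic flow.

To apply this on $[0,T]$, freeze $\tau_2$ after time $T$, take $\bar\tau=1+T$, and extend the histories constantly to the left of $-1$. The extension is never used, because $t-\tau_2(t)\ge-1$. We obtain a unique global solution under (A1)--(A3).

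\begin{proof}[Proof of Theorem \ref{kinetic}]
The empirical measures of a particle solution solve both models. If \eqref{crit} fails, the data \eqref{data} therefore give a solution that does not flock.

Conversely, assume \eqref{crit}. Label the followers' characteristics $(x_i(t),v_i(t))$ by their starting points $i\in\Omega:=\operatorname{supp}f_0$. In Case (ii), label the leaders in the same way. The force fields are continuous in time and locally Lipschitz in phase space. So the characteristics are $C^1$ in $t$ and jointly continuous in $(t,i)$, and $\operatorname{supp}f_t$ is the image of the compact set $\Omega$.

The characteristics satisfy \eqref{leaders}--\eqref{followers}, with the averages over $j$ replaced by integrals against $g_0(dj)$ and $f_0(dj)$. When $t-s<0$, one integrates against the prescribed history instead.

Section \ref{sec2} uses only two properties of the sets of agents. The averages over $j$ have total mass one, and first contacts are attained. The first property is clear, and the second follows from compactness and joint continuity. Negative times enter only in Proposition \ref{prelim} and \eqref{basic}, through the convex hull of the initial velocities and a bound on the initial positions. Lemma \ref{trail} is applied only to single trajectories at nonnegative times. The proof of Theorem \ref{main} therefore applies to the characteristics and yields \eqref{est} for the supports.
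\end{proof}

\section{Conclusions}

The memory that followers keep of one another acts as an inertia against the leaders. Under (A1)--(A4), the classical tail condition $\int\rho=\infty$ must be replaced by $\int\rho/I=\infty$, for the particle system and for both mean-field models. For power laws and migrating data, the same threshold holds when the followers never forget.

Some cases are not settled here. With perfect recall and $\beta_G<\beta_\rho\le\min\{1,\beta_G+\beta_\phi\}$, we do not know whether non-migrating data always flock. Our argument controls loops made in the recent past, but not loops made much earlier at a much higher speed. We also do not know whether the factor $\Lambda$ can be removed from (A4), which matters for rapidly decaying $\phi$. Finally, it would be interesting to let the leaders' window grow as well.

\begin{thebibliography}{99}
\bibitem{At} F. M. Atay, The consensus problem in networks with transmission delays, \emph{Phil. Trans. R. Soc. A} 371 (2013), 20120460.
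\bibitem{CP} Y.-P. Choi and C. Pignotti, Emergent behavior of Cucker-Smale model with normalized weights and distributed time delays, arXiv:1902.03819.
\bibitem{C} C. Cicolani, Flocking and mean-field analysis of delayed leader-follower Cucker-Smale system, arXiv:2606.18116.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{Co1} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, arXiv:2206.11770.
\bibitem{Co2} E. Continelli, A note on the Cucker-Smale model with time delay and communication failures, arXiv:2501.17743.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
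\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
\bibitem{Has} J. Haskovec, A simple proof of asymptotic consensus in the Hegselmann-Krause and Cucker-Smale models with renormalization and delay, arXiv:2005.13589.
\bibitem{HM} J. Haskovec and I. Markou, Exponential asymptotic flocking in the Cucker-Smale model with distributed reaction delays, arXiv:2005.04657.
\bibitem{LLC} X. Liu, W. Lu and T. Chen, Consensus of multi-agent systems with unbounded time-varying delays, \emph{IEEE Trans. Automat. Control} 55 (2010), 2396--2401.
\bibitem{Mo} C. S. Morawetz, Time decay for the nonlinear Klein-Gordon equation, \emph{Proc. Roy. Soc. London Ser. A} 306 (1968), 291--296.
\bibitem{PRV} C. Pignotti and I. Reche Vallejo, Asymptotic analysis of a Cucker-Smale system with leadership and distributed delay, arXiv:1807.03172.
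\bibitem{PW} C. Pignotti and Y.-Q. Wang, Exponential consensus and flocking in multi-agent systems with infinite fading memory, arXiv:2609.02454.
\bibitem{RC} M. Rodriguez Cartabia, The Cucker-Smale model with time delay, arXiv:2008.09530.
\end{thebibliography}

\end{document}
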